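# A short proof of the convergence theorem for global likelihood subsampling

Claude

*Autonomous unpublished manuscript*

**Abstract**
Global likelihood subsampling compresses a large dataset by drawing from a space-filling design weighted by a kernel density estimate. Yi and Zhou (2023) derived its convergence rate from a sup-norm bound for density estimators. This paper gives an elementary, self-contained proof in which the kernel estimate is never compared with the true density. The only probabilistic input is the variance of a sample proportion. The proof needs neither Hölder continuity nor a lower bound on the bandwidth, and it improves the rate.

**Keywords** Data compression · Discrepancy · Empirical distribution function · Space-filling design

## 1 Introduction

When a dataset is too large to analyze in full, a small subsample can be analyzed in its place. Some selection rules are tailored to a model, such as that of Wang et al. (2019) for linear regression. Others, such as that of Joseph and Vakayil (2022), aim only to reproduce the distribution of the data. Yi and Zhou (2023) proposed a rule of the second kind, called global likelihood subsampling (GLSS). It weights $M$ design points by a kernel density estimate (KDE) built from $N$ observations in $\mathbb R^d$, and then makes $n$ draws. Their main result, Theorem 3, states that for an $\alpha$-Hölder density the empirical cumulative distribution function (ECDF) of the draws has uniform error $O_{\rm P}(\Lambda)$, where

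$$\Lambda=\max\{M^{-\alpha/d}+(M\log N/N)^{1/2},\ 1/n\}.$$

Theirs is the only earlier proof known to us. It imports the sup-norm bound for the KDE from Jiang (2017), the sampling arguments of Yi et al. (2023), and the Koksma–Hlawka inequality. Jiang's bound contains the term $\{\log N/(Nr^d)\}^{1/2}$, where the bandwidth $r$ is half the separation distance of the design. Passing from this term to $\Lambda$ requires $r\ge cM^{-1/d}$, whereas the packing argument in that proof gives only $r=O(M^{-1/d})$. Low discrepancy does not supply the missing inequality: Suzuki (2025) showed that $r=O(M^{-3/4})$ for the two-dimensional Sobol' points.

We remove density estimation from the argument. The kernel moves the mass of each observation by at most $r$, so it changes the mass of a box only through observations near the faces. A small bandwidth is therefore harmless. A single grid with fewer than $M$ cells then bounds both $r$, by the pigeonhole principle, and the sampling error, by a sum of variances. We keep the two uses of the Koksma–Hlawka inequality made by Yi and Zhou, and prove that inequality in a few lines.

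The tools are classical. That an integrated KDE tolerates small bandwidths is familiar from distribution function estimation (Nadaraya 1964; Mason and Swanepoel 2013). Rounding to a grid is the usual Glivenko–Cantelli device. Our proof of the inequality of Hlawka (1961) is summation by parts, in the step-function form associated with Harman (2010) and Pausinger and Svane (2015). The step that normalizes the weights appears in Dick et al. (2019). Our contribution is to show that these tools suffice for GLSS.

Section 2 fixes the algorithm and the notation. Section 3 states the results, and Sect. 4 discusses them. The proofs are in the Appendix.

## 2 Methodology

This section recalls the part of GLSS that the theorem concerns and defines the quantities in its hypotheses. Inequalities between vectors are coordinatewise, and $\|\cdot\|_\infty$ is the supremum norm on $\mathbb R^d$.

### 2.1 Global likelihood subsampling

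Let $\mathcal Z=\{z_1,\dots,z_N\}$ be independent observations from a cumulative distribution function (CDF) $F$, and let $F_{\mathcal Z}$ be their ECDF. Throughout, $F$ has a density $f\le B$ with bounded support. Let $\mathcal D=[a,b]$ be a bounded box containing $\mathcal Z$, with volume $|\mathcal D|>0$. After a fixed translation and dilation, which affect only constants, both $\mathcal D$ and the support of $f$ lie in $[0,1]^d$. Every marginal density is then at most $B$, so

$$|F(\theta)-F(\theta')|\le B\sum_{j=1}^d|\theta_j-\theta_j'|. \tag{1}$$

Let $\mathcal S=\{s_1,\dots,s_M\}\subset\mathcal D$ consist of $M\ge2$ distinct points, and let $r$ be half their smallest pairwise distance. Both $\mathcal D$ and $\mathcal S$ may depend on the data. The KDE is

$$\hat f_{\rm K}(x)=\frac1{Nr^d}\sum_{i=1}^NK\Big(\frac{x-z_i}{r}\Big).$$

Yi and Zhou take $K$ uniform on the unit ball. We allow any bounded, almost everywhere continuous probability density that vanishes outside this ball.

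Put $W_k=\sum_{i\le k}\hat f_{\rm K}(s_i)/\sum_{i\le M}\hat f_{\rm K}(s_i)$. Define $\varrho(u)=s_k$ for $W_{k-1}<u\le W_k$, and $\varrho(0)=\varrho(0+)$. GLSS draws the points $\varrho(u_j)$, where $u_j=(2j-1)/(2n)$ for $j=1,\dots,n$. Their ECDF is

$$F_{\tilde{\mathcal Z}_{\rm s}}(\theta)=\frac1n\sum_{j=1}^n\varrho_\theta(u_j),\qquad \varrho_\theta(u)=I\{\varrho(u)\le\theta\}.$$

If all the weights vanish, we set $\varrho\equiv s_1$.

### 2.2 Discrepancy and variation

The star discrepancy of $\mathcal S$ in $\mathcal D$ is

$$\operatorname{disc}(\mathcal S)=\sup_{t\in\mathcal D}\left|\frac{\#\{k:s_k\le t\}}M-\frac{|[a,t]|}{|\mathcal D|}\right|.$$

For example, the points $u_1,\dots,u_n$ have discrepancy $1/(2n)$ in $[0,1]$.

A grid $\Gamma$ in $\mathcal D$ is a product of finite subsets of the intervals $[a_j,b_j]$, each containing both endpoints. For $t\in\Gamma$, let $\Delta_jg(t)=g(t)-g(t')$, where $t'$ is the next grid point in direction $j$ and $g(t')$ is read as $0$ if $t_j=b_j$. The Hardy–Krause variation of $g$ is

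$$V(g)=\sup_\Gamma\sum_{t\in\Gamma\setminus\{b\}}|\Delta_1\cdots\Delta_dg(t)|.$$

Grouping the terms by the set $\{j:t_j=b_j\}$ gives the usual sum of Vitali variations over the faces through $b$. Taking variations on $\mathcal D$ and $[0,1]$ respectively, we write

$$V_1=\sup_\theta V\big(\hat f_{\rm K}I_{(-\infty,\theta]}\big),\qquad V_2=\sup_\theta V(\varrho_\theta).$$

## 3 Theoretical results

In this notation, the three conditions of Yi and Zhou (2023, Lemma 2) are as follows, with constants independent of $N$, $M$ and $n$.

- **(C1)** $V_1=O(1)$.
- **(C2)** $\operatorname{disc}(\mathcal S)=O(\kappa(M))$, where $\kappa(M)=1/M$ for $d=1$ and $\kappa(M)=(\log M)^d/M$ for $d\ge2$.
- **(C3)** $V_2=O(1)$.

Their theorem also assumes that $f$ is $\alpha$-Hölder for some $0<\alpha\le1$, and that $r>(\log N/N)^{1/d}$. We need neither assumption. The first lemma takes the place of the density estimation theory.

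**Lemma 1** *Let $\varepsilon=\|F_{\mathcal Z}-F\|_\infty$. Then*

*(i) $r\le\sqrt d\,M^{-1/d}$;*

*(ii) ${\rm E}\,\varepsilon\le2dBM^{-1/d}+\frac12(M/N)^{1/2}$;*

*(iii) $\big|\int_{[a,\theta]}\hat f_{\rm K}-F_{\mathcal Z}(\theta)\big|\le4d(Br+\varepsilon)$ for every $\theta\in\mathcal D$.*

The second lemma is the Koksma–Hlawka inequality. It holds for any finite point set in any box.

**Lemma 2** *If $g$ is bounded and almost everywhere continuous on $\mathcal D$, then*

$$\left|\frac1M\sum_{k=1}^Mg(s_k)-\frac1{|\mathcal D|}\int_{\mathcal D}g\right|\le V(g)\operatorname{disc}(\mathcal S).$$

Together, the lemmas give an inequality valid for every realization of the data, and the rate follows from it.

**Theorem 3** *If $f$ is bounded and has bounded support, then*

$$\|F_{\tilde{\mathcal Z}_{\rm s}}-F\|_\infty\le(8d+1)\varepsilon+8dBr+2V_1\operatorname{disc}(\mathcal S)+\frac{V_2}{2n}. \tag{2}$$

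*Under (C1)–(C3), it follows that*

$$\|F_{\tilde{\mathcal Z}_{\rm s}}-F\|_\infty=O_{\rm P}\big(M^{-1/d}+(M/N)^{1/2}+1/n\big). \tag{3}$$

*In particular, $\|F_{\tilde{\mathcal Z}_{\rm s}}-F\|_\infty=O_{\rm P}(\Lambda)$ for every $0<\alpha\le1$.*

**Remark 1** GLSS ends by replacing each draw with an observation at distance at most $r$. The ECDF of this final subsample lies between $F_{\tilde{\mathcal Z}_{\rm s}}(\theta-r\mathbf 1)$ and $F_{\tilde{\mathcal Z}_{\rm s}}(\theta+r\mathbf 1)$. By (1), the replacement adds at most $dBr$ to the error, so (3) also holds for the final subsample.

The last assertion of Theorem 3 contains the theorem of Yi and Zhou. The rest of this section concerns its hypotheses and plays no part in its proof.

**Remark 2** Conditions (C1) and (C3) are very restrictive.

(i) Let $K$ be uniform, $\mathcal D$ and $\mathcal S$ nonrandom, and $M\ge3$. Then, almost surely, $V_1\ge1/(2r)$ if $d=1$ and $V_1=\infty$ if $d\ge2$.

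(ii) Let $d\ge2$, and cut each of the first two coordinate axes into $q\ge2$ intervals. If each of the $q^2$ resulting cells contains a design point of positive weight, then $V_2\ge(q+1)/2$.

Thus (C1), read literally, excludes $M\to\infty$ for the uniform kernel. Our proof does not exploit this degeneracy: (2) is unconditional, and it covers smooth kernels, for which $V_1$ is finite.

Moreover, (C1) can be dropped for the designs that Yi and Zhou use in practice, given the lower bound on $r$ that their argument requires. A good lattice point set (GLP) consists of the points $(kh/M+w)\bmod1$, $k=1,\dots,M$, where $w\in\mathbb R^d$ and the entries of $h\in\mathbb Z^d$ are coprime to $M$.

**Proposition 4** *Let $\mathcal D=[0,1]^d$, let $f$ be $\alpha$-Hölder on $\mathbb R^d$, and let $\mathcal S$ be a nonrandom GLP with $r\ge cM^{-1/d}$ for a fixed $c>0$. Then, without (C1)–(C3),*

$$\|F_{\tilde{\mathcal Z}_{\rm s}}-F\|_\infty\le\frac{V_2}{2n}+O_{\rm P}\big(M^{-\alpha/d}+(M/N)^{1/2}\big).$$

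For $d=1$, a GLP listed in increasing order has $r=1/(2M)$ and $V_2\le1$. The rate $\Lambda$ then holds with no variation hypothesis. In every dimension $V_2\le M-1$, so Proposition 4 gives consistency when $M\to\infty$, $M/n\to0$ and $M/N\to0$.

## 4 Conclusion and discussion

The convergence theorem for GLSS concerns distribution functions, and it can be proved without estimating a density. Doing so removes the empirical process bound, the Hölder assumption, the bandwidth restriction and the factor $\log N$. It also avoids the step of the original proof that needs a well-separated design.

The bounds show that the order of the design points matters only through $V_2$. By Remark 2, $V_2$ must grow with the resolution of the design when $d\ge2$. It would be useful to know how much a good ordering improves GLSS in practice.

## Appendix

**Proof of Lemma 1** Let $m$ be the largest integer with $m^d<M$. Then $M^{1/d}\le m+1\le2m$. Divide $[0,1]^d$ into $m^d$ cubes of side $1/m$.

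(i) Two design points share a cube, so $2r\le\sqrt d/m\le2\sqrt d\,M^{-1/d}$.

(ii) Round $\theta\in[0,1]^d$ down and up to corners of its cube. Monotonicity and (1) give

$$\varepsilon\le\frac{dB}m+\max_t|F_{\mathcal Z}(t)-F(t)|.$$

Here $t$ runs over the $m^d$ corners with no zero coordinate, since both CDFs vanish almost surely at the others. Each $F_{\mathcal Z}(t)$ has mean $F(t)$ and variance at most $1/(4N)$. Bounding the squared maximum by the sum of squares shows that the maximum has mean at most $\{m^d/(4N)\}^{1/2}$.

(iii) The kernel spreads the mass $1/N$ of $z_i$ over the ball of radius $r$ about $z_i$. This ball lies wholly inside or wholly outside $[a,\theta]$, unless $z_i$ is in one of the $2d$ slabs $|x_j-a_j|\le r$ or $|x_j-\theta_j|\le r$. Each slab has probability at most $2Br$, and so contains at most a fraction $2Br+2\varepsilon$ of the data. □

**Proof of Lemma 2** Take a grid $\Gamma\supset\mathcal S$, put $c_t=\Delta_1\cdots\Delta_dg(t)$, and define

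$$g_\Gamma(x)=\sum_{t\in\Gamma}c_tI\{x\le t\}.$$

The sum telescopes in each coordinate to the value of $g$ at the least grid point $t\ge x$. In particular, $g_\Gamma=g$ on $\mathcal S$. The averages of $I\{x\le t\}$ over $\mathcal S$ and over $\mathcal D$ differ by at most $\operatorname{disc}(\mathcal S)$, and they agree when $t=b$. Hence

$$\left|\frac1M\sum_kg(s_k)-\frac1{|\mathcal D|}\int_{\mathcal D}g_\Gamma\right|\le\sum_{t\ne b}|c_t|\operatorname{disc}(\mathcal S)\le V(g)\operatorname{disc}(\mathcal S).$$

As the mesh tends to zero, $g_\Gamma\to g$ boundedly and almost everywhere, so the integrals converge. □

**Proof of Theorem 3** Define

$$H(\theta)=\frac{|\mathcal D|}M\sum_{k:\,s_k\le\theta}\hat f_{\rm K}(s_k).$$

We first show that the CDF $P$ of any distribution on $\mathcal D$ satisfies

$$\|F_{\tilde{\mathcal Z}_{\rm s}}-P\|_\infty\le\frac{V_2}{2n}+2\sup_{\mathcal D}|H-P|. \tag{4}$$

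Both distributions are carried by $\mathcal D$, so it suffices to consider $\theta\in\mathcal D$. If $H(b)=0$, the right side is at least $2$ and there is nothing to prove. Otherwise $\int_0^1\varrho_\theta=H(\theta)/H(b)$. By Lemma 2 for the points $u_j$, this ratio is within $V_2/(2n)$ of $F_{\tilde{\mathcal Z}_{\rm s}}(\theta)$. Also,

$$\left|\frac{H(\theta)}{H(b)}-H(\theta)\right|=\frac{H(\theta)}{H(b)}\,|1-H(b)|\le|P(b)-H(b)|,$$

and (4) follows.

Next apply Lemma 2 to $\hat f_{\rm K}I_{(-\infty,\theta]}$. With $|\mathcal D|\le1$ and Lemma 1(iii), this gives

$$\sup_{\mathcal D}|H-F_{\mathcal Z}|\le V_1\operatorname{disc}(\mathcal S)+4d(Br+\varepsilon).$$

Taking $P=F_{\mathcal Z}$ in (4) and adding $\varepsilon$ proves (2).

Finally, (3) follows from Lemma 1(i) and (ii), Markov's inequality, and $\kappa(M)=O(M^{-1/d})$. The rate in (3) is at most $2\Lambda$ for $N\ge3$. □

**Proof of Remark 2** (i) Take $\theta=b$. For $d=1$, the points $z_i\pm r$ are almost surely distinct, and at least $N$ of them are interior to $\mathcal D$. Each carries a jump of size $1/(2Nr)$.

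For $d\ge2$, the ball of radius $r$ about $z_1$ has smaller diameter than $\mathcal D$. Hence, almost surely, a relatively open piece of its boundary is interior to $\mathcal D$ and avoids the other $N-1$ spheres. At points of this piece where the normal has no zero coordinate, place any number of small disjoint boxes, each with exactly one vertex in the ball. On a grid containing their vertices, each box contributes at least $K(0)/(Nr^d)$ to the variation.

(ii) The map $\varrho$ changes cell at least $q^2-1$ times. Each change flips one of the $2(q-1)$ indicators $I\{x_j\le t\}$ defining the cuts. One of these therefore flips at least $(q+1)/2$ times, and its composition with $\varrho$ has the form $\varrho_\theta$. □

**Proof of Proposition 4** The set $L=\mathcal S+\mathbb Z^d$ is a translate of a lattice of covolume $1/M$. Let $v$ be a shortest nonzero vector of that lattice, with length $\lambda$. Adding $v$ moves at most $M|v_j|$ design points out of $[0,1)$ in coordinate $j$. If $\sum_j|v_j|<1$, some $s$ and $s+v$ therefore both lie in $\mathcal S$. Thus $\lambda\ge\min\{2r,d^{-1/2}\}$.

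Each Voronoi cell of $L$ is convex, has volume $1/M$, and contains the ball of radius $\lambda/2$ about its center. Let $R$ be the greatest distance from the center to a point of the cell. The cell contains a cone of height $R$ over a $(d-1)$-dimensional ball of radius $\lambda/2$. Hence $R\lambda^{d-1}=O(1/M)$, and so $R=O(M^{-1/d})$.

Let $\pi(x)$ be a point of $L$ nearest to $x$. Since $f$ vanishes outside $(0,1)^d$,

$$H_0(\theta):=\frac1M\sum_{k:\,s_k\le\theta}f(s_k)=\int_{\mathbb R^d}f(\pi(x))I\{\pi(x)\le\theta\}\,{\rm d}x.$$

This integrand and $f(x)I\{x\le\theta\}$ both vanish outside $[-R,1+R]^d$. They differ by at most $B$ on the $d$ slabs $|x_j-\theta_j|\le R$, and by $O(R^\alpha)$ elsewhere. Therefore $\|H_0-F\|_\infty=O(M^{-\alpha/d})$.

Each $\hat f_{\rm K}(s_k)$ has bias $O(r^\alpha)$ and variance at most $B\|K\|_\infty/(Nr^d)=O(M/N)$. By Lemma 1(i),

$${\rm E}\|H-H_0\|_\infty\le\frac1M\sum_k{\rm E}|\hat f_{\rm K}(s_k)-f(s_k)|=O\big(M^{-\alpha/d}+(M/N)^{1/2}\big).$$

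The result follows from Markov's inequality and (4) with $P=F$. □
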